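# Lexicographic Learning with Sharp Consistency Analysis of Two and More Priorities

Claude

*Autonomous unpublished manuscript*

## Abstract

Lexicographic learning ranks several error rates and minimizes each one among the minimizers of those ranked above it. Lexicographic minimax fairness is a prominent case. The optimum is unstable, so existing guarantees concern relaxed solutions or stable instances, and they leave open whether any learner converges to it as the sample grows. We settle this question for binary classification over every VC class. Two priorities are learnable exactly for universal Glivenko–Cantelli classes, which include all VC classes. Three or more priorities are learnable over a VC class exactly when the class is finite. In general, $k$ priorities cost $k-1$ nested limits, and this number is necessary even for thresholds with infinitely differentiable data. All positive results come from one learner, which carries the vanishing-weight aggregation of Bilevel Meta Optimization over to empirical risks.

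## 1. Introduction

Many learning tasks have several objectives of unequal standing. One may want the classifier that is best on a second population among those that are best on a first. One may also want to minimize the largest group error, then the second largest, and so on. Each objective then selects among the solutions left by its predecessors. The most basic statistical question about such a task is *consistency*: is there a learner whose errors converge to the optimal ones on every distribution?

### 1.1. Related Works

Diana et al. (2021) introduced lexicographic minimax fairness for learning. They showed that an arbitrarily small error in the first optimal value can change the third by a constant; see also Henzinger et al. (2022). They therefore set aside the requirement that every sorted error be within $\alpha$ of its optimal value (their Definition 2), and proved generalization for a relaxation. A solution of that relaxation can remain far from the optimum.

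Abernethy et al. (2024) studied a *known* set of attainable vectors. Exponential-loss minimization converges in the first two coordinates on every such set, and in all coordinates on stable sets. They also constructed unstable sets on which the standard procedures fail. Convergence results for multilevel convex optimization likewise use growth or regularity conditions (Cabot, 2005; Shafiei et al., 2021). None of these works decides whether a different procedure could be consistent without such conditions.

Our starting point is Bilevel Meta Optimization (BMO) of Liu et al. (2022), whose ancestors include Yamada (2001) and Cabot (2005). BMO selects among non-unique fixed points by adding the upper objective with a vanishing weight. Its analysis combines a *uniform* bound on the lower-level residual with a merely *pointwise* limit for the upper value. We use the same combination, with sampling error in place of the residual.

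The negative results draw on three classical ideas: topological obstructions to estimation (Le Cam and Schwartz, 1960; Dembo and Peres, 1994), labels randomized on fine partitions (Devroye, 1982), and counting nested limits (Hansen, 2011). Infinite classes are known to contain infinite star sets or threshold sequences (Hanneke and Xu, 2024). Containment does not suffice here, because enlarging a class can make it learnable. We must isolate the hard structure as a set of risk minimizers.

### 1.2. Our Contributions

The results hold both for a fixed order of priorities and for lexicographic minimax fairness, with deterministic or randomized classifiers.

- We characterize the classes that are learnable with two priorities.
- We prove that no infinite VC class is learnable with three priorities. A fixed tolerance $\alpha$ buys exactly one more priority.
- We give one learner that is consistent for any number of priorities under Hölder error bounds with unknown constants. This covers all semialgebraic risk sets, stable or not.
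- We show that $k-1$ nested limits are sufficient for $k$ priorities, and necessary in the worst case.

## 2. The Proposed Algorithmic Framework

### 2.1. Lexicographic Learning Scheme

Let $\mathcal X$ be a standard Borel space and $\mathcal H$ a nonempty countable class of measurable maps $\mathcal X\to\{\pm1\}$. Adding pointwise limits of sequences to $\mathcal H$ does not change the optimum below, so classes such as halfspaces are covered. Vector norms are sup norms.

An instance is a tuple $P=(P_1,\dots,P_k)$ of distributions on $\mathcal X\times\{\pm1\}$, with $k\ge2$. Write $L_j(h)=P_j(h(X)\ne Y)$ and $L=(L_1,\dots,L_k)$. Two choices give four variants of the problem.

- The predictor set $\mathcal G$ is either $\mathcal H$ or the set of its finite mixtures with rational weights. The map $L$ extends linearly to mixtures.
- The ranked error $r(g)$ is either $L(g)$ (fixed order) or its decreasing rearrangement $L(g)^\downarrow$ (minimax fairness).

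Every theorem below holds in all four variants. Let $R$ be the closure of $r(\mathcal G)$, and define
$$F_0=R,\qquad v_j=\min_{r\in F_{j-1}}r_j,\qquad F_j=\{r\in F_{j-1}:r_j=v_j\}.\tag{1}$$
Then $F_k=\{v\}$, and $v$ is the lexicographic optimum.

A learner is a measurable, possibly randomized rule that maps $n$ independent samples from each $P_j$ to some $g_n\in\mathcal G$. It is *consistent on $P$* if $r(g_n)\to v$ in probability. The class is *$k$-learnable* if one learner is consistent on every $P$. No rate is required, and no computational restriction is imposed.

### 2.2. Aggregated Risk Minimization

For $\lambda\in(0,1]^{k-1}$, put
$$\Phi_\lambda(r)=r_1+\lambda_1\big(r_2+\lambda_2(r_3+\cdots+\lambda_{k-1}r_k)\big).$$
The first weight must vanish while still dominating the sampling error. That error has no known rate, so we estimate it by a Rademacher average (Koltchinskii, 2001). Below, $X^j_i$ is the $i$-th input from $P_j$, the $\sigma_i$ are independent fair signs, and $\hat r$ is the empirical ranked error.

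**Algorithm 1: Aggregated Risk Minimization (ARM)**

1. Compute $\rho_n^j=\mathbb E_\sigma\sup_{h\in\mathcal H}\big|\frac1n\sum_i\sigma_ih(X^j_i)\big|$ and $\delta_n=\max_j\rho_n^j+n^{-1/4}$.
2. Set $\lambda_1=\min\{1,\sqrt{\delta_n}\}$.
3. Set $\lambda_{j+1}=1/\log(e/\lambda_j)$ for $1\le j\le k-2$.
4. Return the first $g_n$, in a fixed enumeration of $\mathcal G$, with $\Phi_\lambda(\hat r(g_n))\le\inf_g\Phi_\lambda(\hat r(g))+1/n$.

## 3. Joint Consistency Analysis

Complete proofs are in Appendix A.

### 3.1. Two Priorities

The class $\mathcal H$ is *universal Glivenko–Cantelli* (UGC) if, for every distribution on $\mathcal X$, empirical means converge to true means uniformly over $\mathcal H$ almost surely. Every VC class is UGC.

**Theorem 3.1.** *If $\mathcal H$ is UGC, then for every $k$ and $P$, ARM satisfies $r_1(g_n)\to v_1$ and $r_2(g_n)\to v_2$ almost surely. If $\mathcal H$ is not UGC, it is not $k$-learnable for any $k\ge2$. In particular, $\mathcal H$ is $2$-learnable if and only if it is UGC.*

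With a single objective, every countable class is learnable by minimizing over slowly growing finite subclasses. Uniform convergence thus becomes necessary exactly at the second priority.

### 3.2. Three and More Priorities

Define the moduli
$$\omega_j(t)=\max\{\operatorname{dist}(r,F_j):r\in F_{j-1},\ r_j\le v_j+t\}.$$
They are nondecreasing, and compactness gives $\omega_j(t)\to0$ as $t\downarrow0$.

**Theorem 3.2.** *Let $\mathcal H$ be UGC. Suppose that $\omega_j(t)\le Ct^\gamma$ for all $j<k$ and $t\ge0$, where $C$ and $\gamma\in(0,1]$ may depend on $P$. Then ARM satisfies $r(g_n)\to v$ almost surely. The condition holds whenever the closure of $L(\mathcal H)$ is subanalytic, and in particular when it is semialgebraic.*

The next theorem, our main result, shows that no learner can do without a condition on $P$. We say that $\mathcal H$ shatters an infinite set if it shatters all finite subsets of that set. A VC class never does.

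**Theorem 3.3.** *Let $k\ge3$, and suppose that $\mathcal H$ shatters no infinite set. Then $\mathcal H$ is $k$-learnable if and only if it is finite.*

Definition 2 of Diana et al. (2021) asks only for $r_j\le v_j+\alpha$ with a fixed $\alpha$. This moves the boundary by one.

**Theorem 3.4.**

1. *Let $\mathcal H$ be UGC, $k\ge3$ and $\alpha\in(0,1]$. Replace step 3 of ARM by $\lambda_2=\dots=\lambda_{k-1}=\alpha/(2k)$. On every instance, almost surely, $r_j(g_n)\le v_j+\alpha$ for $j\le3$ and all large $n$.*
2. *Let $\mathcal H$ be infinite and shatter no infinite set, and let $k\ge4$. No learner achieves $\Pr[r_j(g_n)\le v_j+1/400\text{ for all }j\le4]\to1$ on every instance.*

### 3.3. Nested Limits

An *$m$-fold learner* is a family of learners indexed by positive integers $n_2,\dots,n_m$. It is consistent on $P$ if
$$\limsup_{n_m\to\infty}\cdots\limsup_{n_2\to\infty}\ \limsup_{n\to\infty}\ \mathbb E\|r(g_{n;n_2,\dots,n_m})-v\|=0.$$
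For $m=1$ this is ordinary consistency.

**Theorem 3.5.**

1. *If $\mathcal H$ is UGC, ARM with step 3 replaced by $\lambda_j=1/n_j$ for $2\le j\le k-1$ is a $(k-1)$-fold learner that is consistent on every instance.*
2. *Let $k\ge3$ and let $\mathcal H$ be the rational thresholds on $[0,1]$. No $m$-fold learner with $m\le k-2$ is consistent on all instances with uniform marginals and $C^\infty$ regression functions.*

## 4. Applications for Learning and Fairness

**Fair linear classification.** Halfspaces form an infinite VC class. The two largest optimal group errors can therefore always be attained in the limit. With three groups, every learner fails on some distribution.

**Smooth and analytic data.** Take thresholds on $[0,1]$. If the densities and regression functions are real analytic on a neighborhood of $[0,1]$, the error vectors trace a compact analytic curve. ARM is then consistent for every $k$ by Theorem 3.2. With $C^\infty$ in place of analytic, no learner is consistent for $k=3$ by Theorem 3.5.

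**Selection among Bayes classifiers.** The Bayes error can be attained on every distribution (Stone, 1977). A best Bayes classifier for a second population cannot. The construction in Appendix A.3 applies directly to the class of all measurable classifiers on $[0,1)$.

**A learnable infinite class.** The shattering hypothesis in Theorem 3.3 cannot simply be dropped. Let $\mathcal H$ consist of the classifiers on $\mathbb N$ with finitely many positive labels, and use a fixed order. Put $w_j(i)=\mathbb E_{P_j}[Y\mathbf 1\{X=i\}]$. An optimal label for $i$ is the sign of the first nonzero $w_j(i)$.

Predict the sign of the first empirical $\hat w_j(i)$ whose magnitude exceeds $n^{-1/4}$, and predict $-1$ if there is none. By Hoeffding's inequality, each label is eventually optimal almost surely. Dominated convergence gives consistency for every $k$. Yet this class contains the singletons, which are not $3$-learnable.

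## 5. Conclusions

Vanishing-weight aggregation learns two priorities whenever any method can, and over VC classes the same is true for every number of priorities. Beyond the second priority, infinite VC classes require regularity of the distribution, a fixed tolerance, or further limits. We have not characterized $3$-learnability among UGC classes that shatter an infinite set.

## References

- Abernethy, Schapire, Syed (2024). Lexicographic optimization: algorithms and stability. arXiv:2405.01387.
- Bierstone, Milman (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67.
- Cabot (2005). Proximal point algorithm controlled by a slowly vanishing term. *SIAM J. Optim.* 15.
- Dembo, Peres (1994). A topological criterion for hypothesis testing. *Ann. Statist.* 22.
- Devroye (1982). Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. *IEEE TPAMI* 4.
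- Diana, Gill, Globus-Harris, Kearns, Roth, Sharifi-Malvajerdi (2021). Lexicographically fair learning: algorithms and generalization. arXiv:2102.08454.
- Hanneke, Xu (2024). Universal rates of empirical risk minimization. arXiv:2412.02810.
- Hansen (2011). On the solvability complexity index, the $n$-pseudospectrum and approximations of spectra of operators. *J. Amer. Math. Soc.* 24.
- Henzinger, Peale, Reingold, Shen (2022). Leximax approximations and representative cohort selection. *FORC*.
- Kechris (1995). *Classical Descriptive Set Theory*. Springer.
- Koltchinskii (2001). Rademacher penalties and structural risk minimization. *IEEE Trans. Inf. Theory* 47.
- Le Cam, Schwartz (1960). A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist.* 31.
- Liu, Liu, Zeng, Zhang, Zhang (2022). Optimization-derived learning with essential convergence analysis of training and hyper-training. *ICML*.
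- Rosenthal (1974). A characterization of Banach spaces containing $\ell^1$. *PNAS* 71.
- Shafiei, Kungurtsev, Marecek (2021). Trilevel and multilevel optimization using monotone operator theory. arXiv:2105.09407, corrected version.
- Stone (1977). Consistent nonparametric regression. *Ann. Statist.* 5.
- van Handel (2013). The universal Glivenko–Cantelli property. *Probab. Theory Related Fields* 155.
- Yamada (2001). The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. *Stud. Comput. Math.* 8.

# Appendices

## A. Detailed Proofs

### A.1. Preliminaries

Besides symmetrization and McDiarmid's inequality, we use the following published results.

- **(Q1)** If a countable class $\mathcal H$ on a standard Borel space is not UGC, it contains $h_1,h_2,\dots$ such that $x\mapsto(h_i(x))_i$ is onto $\{\pm1\}^{\mathbb N}$ (van Handel, 2013, Theorem 1.3).
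- **(Q2)** A sequence of $\pm1$-valued functions on a set has a subsequence that either converges pointwise or realizes every finite sign pattern (Rosenthal, 1974).
- **(Q3)** If $f,g$ are continuous subanalytic functions on a compact subanalytic set and $f^{-1}(0)\subseteq g^{-1}(0)$, then $|g|\le C|f|^\gamma$ for some $C$ and $\gamma\in(0,1]$ (Bierstone and Milman, 1988, Theorem 6.4).
- **(Q4)** A Borel surjection between standard Borel spaces has a universally measurable right inverse (Kechris, 1995, §§18, 21).
- **(Q5)** On Cantor space, a pointwise limit of continuous real functions has a point of continuity. For each $p\ge1$, some $\mathbf\Pi^0_p$ subset is not $\mathbf\Sigma^0_p$ (Kechris, 1995, §§22, 24).

The first lemma lets one construction serve all four variants.

**Lemma A.1.** *Let $v^0$ be the lexicographic minimum of the closure of $L(\mathcal H)$. If $v^0_1\ge\dots\ge v^0_k$, then $v=v^0$ in all four variants.*

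*Proof.* The set $\{r:r\ge_{\rm lex}v^0\}$ is convex. It therefore contains the compact convex hull of the closure of $L(\mathcal H)$. Every $r$ in this hull satisfies $r^\downarrow\ge_{\rm lex}r\ge_{\rm lex}v^0=(v^0)^\downarrow$. ∎

Appending copies of the last distribution preserves this hypothesis. We use this to extend hard instances to larger $k$.

**Lemma A.2.** *If $\theta\mapsto P^\theta$ is continuous in total variation, then $\theta\mapsto\mathbb E_\theta\,r_j(g_n)$ is continuous for every learner, $n$ and $j$.*

*Proof.* Suppose each distribution moves by at most $t$ in total variation. The law of the sample moves by at most $nkt$, and $r_j(g)$ moves by at most $t$ for every $g$. ∎

### A.2. Approximation Quality and Consistency

Fix $P$. Put $\lambda_k=0$, $G_k(r)=r_k-v_k$, and $G_j(r)=r_j-v_j+\lambda_jG_{j+1}(r)$ for $j<k$. On $[0,1]^k$, each $G_j$ is $k$-Lipschitz and satisfies $|G_j|\le k$. Also $G_1(r)=\Phi_\lambda(r)-\Phi_\lambda(v)$.

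**Lemma A.3.** *Let $\mathcal H$ be UGC. For any choice of the weights in step 3 of ARM, almost surely $\lambda_1\to0$ and $G_1(r(g_n))\le3k\lambda_1^2$ for all large $n$.*

*Proof.* Let $D_n^j=\sup_h|\hat L_j(h)-L_j(h)|$, and let $\mu_j$ be the input marginal of $P_j$. The loss equals $(1-Yh(X))/2$, so the symmetrization inequalities give
$$\mathbb ED_n^j\le\mathbb E\rho_n^j\le2\,\mathbb E\sup_h|\hat\mu_jh-\mu_jh|+n^{-1/2}\to0.$$
Changing one observation changes $D_n^j$ and $\rho_n^j$ by at most $2/n$. By McDiarmid's inequality and Borel–Cantelli, both differ from their means by $o(n^{-1/4})$ almost surely. Hence $\delta_n\to0$, and eventually $\max_jD_n^j\le\delta_n=\lambda_1^2$.

Mixing and sorting do not increase sup-norm errors. So eventually $\|\hat r(g)-r(g)\|\le\delta_n$ for all $g$. Since $v$ lies in the closure of $r(\mathcal G)$, step 4 gives $G_1(r(g_n))\le2k\delta_n+1/n\le3k\lambda_1^2$. ∎

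The definition of $G_j$ shows that any $r\in F_{j-1}$ with $G_j(r)\le a$ satisfies
$$0\le r_j-v_j\le a+k\lambda_j,\qquad\text{and}\qquad G_{j+1}(r)\le a/\lambda_j\ \text{ if }j<k.\tag{2}$$

**Lemma A.4.** *Let $r^0\in R$ satisfy $G_1(r^0)\le a_1$ with $a_1\ge0$. For $1\le j<k$, define*
$$b_j=\omega_j(a_j+k\lambda_j),\qquad a_{j+1}=a_j/\lambda_j+kb_j.\tag{3}$$
*There are $r^j\in F_j$ with $\|r^j-r^{j-1}\|\le b_j$ and $G_{j+1}(r^j)\le a_{j+1}$. Consequently, $\|r^0-v\|\le b_1+\dots+b_{k-1}+a_k$.*

*Proof.* Inductively, take $r^j$ to be a point of $F_j$ nearest to $r^{j-1}$. The first part of (2) bounds the distance by $b_j$. The second part and the Lipschitz bound give $G_{j+1}(r^j)\le a_{j+1}$. Finally, $r^{k-1}$ differs from $v$ only in its last coordinate, by an amount in $[0,a_k]$. ∎

Apply Lemma A.4 with $r^0=r(g_n)$ and $a_1=3k\lambda_1^2$. Almost surely,
$$b_1\to0\quad\text{and}\quad a_2\to0.\tag{4}$$

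**Proof of Theorem 3.1, positive part.** In ARM, $\lambda_2\to0$. We have $r^1_1=v_1$, and (2) gives $0\le r^1_2-v_2\le a_2+k\lambda_2$. Now use (4). ∎

**Proof of Theorem 3.2.** All weights tend to zero, and $a_1=O(\lambda_1^2)$. If $a_j=O(\lambda_j^2)$, then (3) gives $b_j=O(\lambda_j^\gamma)$ and $a_{j+1}=O(\lambda_j^\gamma)$. For $j\le k-2$ we have $\lambda_j=\exp(1-1/\lambda_{j+1})$, so $a_{j+1}=O(\lambda_{j+1}^2)$. By induction, every $b_j$ and $a_k$ tend to zero.

Convex hulls and piecewise linear images of compact subanalytic sets are compact and subanalytic. Under the last hypothesis, $R$ and all $F_j$ are therefore subanalytic. Apply (Q3) on $F_{j-1}$ to $r_j-v_j$ and $\operatorname{dist}(r,F_j)$. ∎

**Proof of Theorem 3.4(1).** We have $r^1_1=v_1$. By (2), $r^1_2-v_2\le a_2+\alpha/2$ and $G_3(r^1)\le a_2/\lambda_2$. The latter gives $r^1_3-v_3\le a_2/\lambda_2+\alpha/2$. Since $\lambda_2$ is fixed, (4) completes the proof. ∎

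**Proof of Theorem 3.5(1).** Let $B_j(a)$ be the value of $b_j+\dots+b_{k-1}+a_k$ when (3) is started from $a_j=a$. It is nondecreasing in $a$, and the only weights it depends on are $\lambda_j,\dots,\lambda_{k-1}$. By (4), Lemma A.4 and the reverse Fatou lemma,
$$\limsup_n\mathbb E\|r(g_n)-v\|\le B_2(0+).$$
For $j<k$ and $a\le\lambda_j^2$,
$$B_j(a)\le\omega_j(2k\lambda_j)+B_{j+1}\big(\lambda_j+k\omega_j(2k\lambda_j)\big).$$
Thus $\limsup_{\lambda_j\to0}B_j(0+)\le B_{j+1}(0+)$. Iterating ends at $B_k(0+)=0$. ∎

### A.3. Impossibility for Two Priorities

**Proof of Theorem 3.1, negative part.**

*Step 1: reduction to the interval.* Take $h_i$ from (Q1). Let $c_1,c_2,\dots$ enumerate the $\pm1$-valued dyadic step functions on $[0,1)$. Compose $z\mapsto(c_i(z))_i$ with the right inverse from (Q4), and modify the result on a null set. This gives a Borel map $\iota:[0,1)\to\mathcal X$ with $h_i\circ\iota=c_i$ almost everywhere for every $i$. We generate inputs as $X=\iota(Z)$.

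Let $B=[0,\frac12)$ and $W=[\frac12,1)$, and let $\nu$ be the uniform law on $W$. For measurable $q:W\to[0,1]$ with $\int q\,d\nu\le1/8$, define an instance as follows.

- Under $P_1$, with probability $1/4$, $Z$ is uniform on $B$ and $Y=1$. Otherwise $Z\sim\nu$ and $\mathbb E[Y\mid Z]=-q(Z)$.
- Under $P_2=\dots=P_k$, the label is always $1$. With probability $3/4$, $Z$ is uniform on $B$, and otherwise $Z\sim\nu$.

Give each measurable $f:[0,1)\to[-1,1]$ the errors $(1-\mathbb E_j[Yf(Z)])/2$. By weak compactness, these error vectors form a compact set, which contains $L(\mathcal H)$.

Minimizing the first error forces $f=1$ on $B$ and $f=-1$ on $\{q>0\}$, almost everywhere. Minimizing the second then forces $f=1$ elsewhere. This $f$ is an $L^1$ limit of functions $c_i$. Lemma A.1 therefore gives
$$v_1=\tfrac38\Big(1-\int q\,d\nu\Big)\ge\tfrac14\ge v_2=\tfrac14\nu(q>0).$$

Suppose a learner is consistent. From $v_1\le L_1(g_n)\le r_1(g_n)$ we get $L_1(g_n)\to v_1$ in probability. Sorting preserves the sum of coordinates, so $L_2(g_n)\to v_2$ as well. The function $L_2$ does not depend on $q$. Thus $T_n=\min\{1,4L_2(g_n)\}$ is a statistic, and
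$$m_n(q):=\mathbb E_qT_n\to\nu(q>0)\quad\text{for every admissible }q.\tag{5}$$

*Step 2: an instance violating (5).* Start with $E_0=\emptyset$ and $\varepsilon_0=1/16$. Given $E_s$ and $\varepsilon_s$, let $q_s$ equal $1$ on $E_s$ and $\varepsilon_s$ elsewhere. The construction will maintain $\int q_s\,d\nu\le\sum_{t\le s}\varepsilon_t\le1/8$. Since $q_s>0$ everywhere, (5) provides $n_s>s$ with $m_{n_s}(q_s)\ge0.9$.

Divide $W$ into $10n_s^2$ equal cells, and each cell into $1/\varepsilon_s$ equal subcells. Choose one subcell from each cell, uniformly and independently, and let $U$ be their union.

With probability at least $0.9$, no two of the $n_s$ points drawn from $P_1$ share a cell. Given such locations, their memberships in $U$ are independent, each with probability $\varepsilon_s$. Averaged over $U$, the labels under $\mathbf 1_{E_s\cup U}$ then have the same law as under $q_s$. Hence some realization $E_{s+1}=E_s\cup U$ satisfies
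$$m_{n_s}(\mathbf 1_{E_{s+1}})\ge0.8,\qquad\nu(E_{s+1}\setminus E_s)\le\varepsilon_s.$$
Set $\varepsilon_{s+1}=\varepsilon_s/(2n_s)$ and continue.

Let $E=\bigcup_sE_s$. Then $\nu(E)\le1/8$ and $\nu(E\setminus E_{s+1})\le2\varepsilon_{s+1}\le1/(16n_s)$. Therefore $m_{n_s}(\mathbf 1_E)\ge0.8-1/16$ for every $s$. This contradicts (5) for $q=\mathbf 1_E$. ∎

### A.4. Impossibility for Three and Four Priorities

For points $x_1,x_2,\dots$, let $K\subseteq\{\pm1\}^{\mathbb N}$ be the closure of the restrictions of $\mathcal H$ to them. For a reference element $h^*\in K$, write $d_i(h)=\mathbf 1\{h(x_i)\ne h^*(x_i)\}$.

**Lemma A.5.** *Let $\mathcal H$ be infinite and shatter no infinite set. There are distinct points $x_i$, an element $h^*\in K$, a set $I\subseteq\mathbb N$ containing $1$, a constant $c\in(0,1]$, and functions $e_0,e_1,\dots$, each of the form $d_i$ or $d_i-d_{i'}$, with the following properties. Put $\pi=\sum_{i\in I}2^{-i}d_i$ and $K_1=\{h\in K:\pi(h)=0\}$.*

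1. *On $K_1$, the $e_n$ are indicators of nonempty, pairwise disjoint sets.*
2. *On $K$, we have $\pi+ce_n\ge0$ for every $n$.*

*Proof.* Since $\mathcal H$ is infinite, there are points $x_i$ whose evaluation maps $h\mapsto h(x_i)$ are pairwise distinct. Apply (Q2) to the coordinate functions on $K$. Its second alternative would give a shattered infinite set. After passing to a subsequence, every element of $K$ is therefore eventually constant. Thus $K$ is countable and compact. It is infinite because it has infinitely many distinct coordinate functions.

The non-isolated points of $K$ form a nonempty countable compact set, which has an isolated point $h^*$. Choose $m\ge1$ so that $h^*$ is the only non-isolated point in
$$K_0=\{h\in K:d_1(h)=\dots=d_m(h)=0\}.$$
Identify $h\in K_0$ with the set $\{i:d_i(h)=1\}$. This gives an infinite family $\mathcal D$ of finite or cofinite sets. Each integer $i$ lies in only finitely many members, because $\{h\in K_0:d_i(h)=1\}$ is compact and discrete.

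*Case (a): infinitely many members are finite.* Choose a nonempty finite member $D_0$ and $i_0\in D_0$. Given $i_0,\dots,i_n$, let $M_n$ be the largest element of any finite member containing one of them. Choose a nonempty finite member $D_{n+1}$ disjoint from $\{1,\dots,M_n+1\}$, and choose $i_{n+1}\in D_{n+1}$.

Let $I=\mathbb N\setminus\bigcup_nD_n$. It contains $1,\dots,m$ and every $M_n+1$. Hence $K_1\subseteq K_0$, and $K_1$ consists of finite members. By construction, each of these contains at most one $i_n$. Also $D_n\in K_1$. Take $e_n=d_{i_n}$ and $c=1$.

*Case (b): only finitely many members are finite.* Increase $m$ so that every nonempty member is cofinite. The family remains infinite because $h^*$ is not isolated.

Choose a nonempty member $D_0$ and $i_0\in D_0$. Given $i_0,\dots,i_n$, choose a nonempty member $D_{n+1}$ avoiding them. Then choose $i_{n+1}$ lying in $D_{n+1}$ and in every member that contains $i_n$. This is possible because it involves finitely many cofinite sets.

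Now $d_{i_0}\le d_{i_1}\le\cdots$ on $K_0$. Take $I=\{1,\dots,m\}$, $e_0=d_{i_0}$, and $e_n=d_{i_n}-d_{i_{n-1}}$ for $n\ge1$. Then $K_1=K_0$ and $e_n(D_n)=1$, which gives property 1. Outside $K_1$ we have $\pi\ge2^{-m}$ and $e_n\ge-1$, so property 2 holds with $c=2^{-m}$. ∎

**Proof of Theorem 3.3.** Finite classes are learnable by Theorem 3.2. Let $\mathcal H$ be infinite and apply Lemma A.5.

*Step 1: the instances.* For $\theta\in\{0,1\}^{\mathbb N}$ and $n\ge1$, put $\tau_n=2^{-n-1}\sum_{l\ge n}2^{-l}\theta_l$. Define
$$f_1=\pi+c\sum_{n\ge1}\tau_ne_n,\qquad f_2=-\sum_{n\ge1}2^{-n}e_n,\qquad f_3=-e_0,\qquad f_4=e_0.$$
Each $f_j$ is a linear form in the $d_i$ whose coefficients have $\ell^1$ norm at most $2$.

For any $u$ with $\|u\|_1\le1$, there is a distribution with error $\frac12+\sum_iu_i(d_i-\frac12)$. Put mass $|u_i|$ on $x_i$ with label $\operatorname{sign}(u_i)h^*(x_i)$, and put the remaining mass on $x_1$ with a fair label. Let $P_j$ be this distribution for the coefficients of $\frac j{10}d_1+\frac1{100}f_j$. Then
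$$L_j=\frac12-\frac j{20}+\frac j{10}d_1+\frac{f_j-\bar f_j}{100},\qquad|f_j-\bar f_j|\le1,\tag{6}$$
where $\bar f_j$ is half the sum of the coefficients of $f_j$.

If $k=3$, omit $P_4$. If $k>4$, repeat it. Only $P_1$ depends on $\theta$, and it does so continuously in total variation. Since $L$ is continuous on $K$, the closure of $L(\mathcal H)$ is $L(K)$.

*Step 2: the optimum.* We have $\sum_n\tau_n\le1/2$, so property 2 gives $f_1\ge\pi/2$. Also $f_1(h^*)=0$ and $1\in I$. Thus the minimizers of $L_1$ are exactly the $h\in K_1$ with $e_n(h)=0$ for all $n\ge1$ such that $\tau_n>0$. By (6), the errors are in decreasing order on $K_1$, so Lemma A.1 applies.

Let $A$ be the set of $\theta$ with infinitely many ones.

- If $\theta\in A$, every $\tau_n$ is positive, so $f_2=0$ on all minimizers of $L_1$. By property 1, one of these minimizers has $e_0=1$. The third priority selects it.
- If $\theta\notin A$, let $n\ge1$ be least with $\tau_n=0$. The second priority forces $e_n=1$, and hence $e_0=0$.

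Consequently,
$$v_3(\theta)=\text{const}-\mathbf 1_A(\theta)/100.\tag{7}$$

*Step 3: the contradiction.* Both $A$ and its complement are dense, so $v_3$ is nowhere continuous. For a consistent learner, $v_3$ would be the pointwise limit of $\mathbb E_\theta\,r_3(g_n)$. These functions are continuous by Lemma A.2, contradicting (Q5). ∎

**Proof of Theorem 3.4(2).** Use the same instances, and let $\alpha=1/400$. Extend $d_1$ and the $f_j$ linearly to mixtures. Suppose that $r_j(g)\le v_j+\alpha$ for $j\le4$. Then
$$\tfrac1{10}d_1(g)\le L_1(g)-v_1\le\alpha.$$
By (6), $L_j(g)-(\frac12-\frac j{20})\in[-\frac1{100},\frac2{100}]$ for $j\le4$. So $L(g)$ is already sorted, and $r(g)=L(g)$.

Since $f_3+f_4=0$,
$$L_3(g)+L_4(g)-v_3-v_4=\tfrac7{10}d_1(g)\ge0.$$
Together with the assumed upper bounds, this gives $|r_3(g)-v_3|\le\alpha$.

A learner as in the statement would therefore satisfy $\limsup_n|\mathbb E_\theta\,r_3(g_n)-v_3(\theta)|\le1/400$ for every $\theta$. The two values in (7) differ by $1/100$. Hence a fixed continuous function of $\mathbb E_\theta\,r_3(g_n)$ would converge pointwise to $\mathbf 1_A$, again contradicting (Q5). ∎

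### A.5. Necessity of Nested Limits

**Proof of Theorem 3.5(2).**

*Step 1: a hard predicate.* Consider the tree of sequences of positive integers of length at most $k-1$. Leaves have height $0$, the root $o$ has height $k-1$, and $u^-$ denotes the parent of $u$.

Let $\theta$ assign a bit to each leaf. Put $\beta_u=\theta_u$ at leaves. At an internal node, put $\beta_u=1$ exactly when all its children have value $0$. Let $A=\{\theta:\beta_o=1\}$.

Membership in $A$ is given by $k-1$ alternating quantifiers $\forall\exists\forall\cdots$ applied to a leaf bit or its negation. Every $\mathbf\Pi^0_{k-1}$ subset of Cantor space has this form with clopen conditions at the leaves. Each such set is therefore a continuous preimage of $A$. By (Q5), $A\notin\mathbf\Sigma^0_{k-1}$.

*Step 2: smooth instances.* Identify a Cantor set $C\subset(0,1)$ homeomorphically with the set of bit assignments $(s_u)$ to internal nodes. Choose smooth functions $\phi_u,\psi:[0,1]\to[0,1]$, vanishing at $0$ and $1$, such that $\phi_u=s_u$ on $C$ and $\{\psi=1\}=C$. With $\phi_{o^-}=0$, define
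$$f_1=\sum_{u\text{ leaf}}c_u\theta_u\phi_{u^-},\qquad f_{j+1}=-\sum_{u\text{ of height }j}c_u\phi_u(1-\phi_{u^-})\quad(1\le j<k).$$
Enumerate the nodes, and choose $c_u>0$ so that the $i$-th summand has $C^i$ norm at most $2^{-i-1}$ for every $\theta$. Then each $f_j$ is smooth, with $|f_j|\le1/2$ and $|f_j'|\le1/2$.

Let $P_j$ have uniform marginal and regression function $\mathbb E[Y\mid X=x]=\varepsilon(f_j-j\psi)'(x)$. Here $\varepsilon>0$ is small enough that these functions lie in $[-1,1]$ for all $j$ and $\theta$. The family is continuous in total variation.

Each regression function integrates to zero. The threshold that predicts $+1$ on $[t,1]$ therefore has error
$$L_j(t)=\tfrac12+\varepsilon\big(f_j(t)-j\psi(t)\big).$$
The closure of $L(\mathcal H)$ is $\{L(t):t\in[0,1]\}$.

*Step 3: the optimum.* We claim that, for $1\le j<k$, the first $j$ priorities leave exactly those $t\in C$ for which

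- $s_u=\beta_u$ at internal nodes of height less than $j$, and
- $s_u\le\beta_u$ at nodes of height $j$.

For $j=1$, the function $f_1-\psi$ attains its minimum $-1$ exactly when $t\in C$ and $\theta_us_{u^-}=0$ for every leaf. This is the claim.

Assume the claim for $j$. On the remaining thresholds, $f_{j+1}\ge-\sum_{u\text{ of height }j}c_u\beta_u$. Equality holds exactly when $s_u=1$ and $s_{u^-}=0$ for each $u$ of height $j$ with $\beta_u=1$. It is attainable because the bits above height $j$ are still free. If $j<k-1$, this is the claim for $j+1$. If $j=k-1$, it says that the optimal value of $f_k$ is $-c_o\beta_o$.

On $C$ we have $L_1\ge\dots\ge L_k$. Lemma A.1 gives
$$v_k(\theta)=\tfrac12-\varepsilon k-\varepsilon c_o\mathbf 1_A(\theta).$$

*Step 4: counting quantifiers.* Suppose an $m$-fold learner is consistent on these instances, and write $\mathbf n=(n_1,\dots,n_m)$ with $n_1=n$. An affine rescaling of $\mathbb E_\theta\,r_k(g_{\mathbf n})$ gives functions $q_{\mathbf n}(\theta)$, continuous by Lemma A.2, such that for every $\theta$,
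$$\forall^\infty n_m\cdots\forall^\infty n_1:\quad|q_{\mathbf n}(\theta)-\mathbf 1_A(\theta)|<\tfrac14.$$
Here $\forall^\infty$ means "for all but finitely many", and its dual $\exists^\infty$ means "for infinitely many".

It follows that, for any choice of $Q_i\in\{\forall^\infty,\exists^\infty\}$,
$$\theta\in A\iff Q_mn_m\cdots Q_1n_1:\ q_{\mathbf n}(\theta)\ge\tfrac12.$$
The same equivalence holds with strict inequality.

Choose $Q_m=\forall^\infty$ and alternate inward. Expand $\forall^\infty$ as $\exists\forall$ and $\exists^\infty$ as $\forall\exists$. Adjacent quantifiers of the same kind merge, leaving $m+1$ alternating blocks that begin with $\exists$. Use the closed condition if the last block is universal, and the open condition otherwise.

This shows $A\in\mathbf\Sigma^0_{m+1}$. By Step 1, $m+1\ge k$. ∎
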